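# Minimax rates for the volatility of volatility: sampling step, time horizon and adaptive designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A process $dX_t=v_t\,dB_t+\text{drift}$ is driven by a hidden volatility $dv_t=\sigma(\theta,v_t)\,dW_t+\text{drift}$, and both drifts are unknown. Hoffmann (2002) gave the lower bound $n^{-1/4}$ for estimating $\theta$ from $n$ equidistant values of $X$ on $[0,1]$. We remove the restriction to this sampling scheme.

For $\sigma(\theta,x)=\theta^{1/2}x$ and a sampling step $n^{-\gamma}$, $0<\gamma\le2$, we prove that the minimax rate is $n^{-\min\{(2-\gamma)/4,\,(1+\gamma)/5,\,\gamma\}}$. We then allow any $n$ adaptively chosen linear measurements of $X$ on $[0,T]$, with $T$ at most polynomial in $n$. The optimal rate is $(nT)^{-1/4}\vee n^{-1/3}$, and a regular grid attains it. For a general coefficient $\sigma$ and fixed $T$, the lower bound $n^{-1/4}$ holds for all such designs, even if $B$ and $W$ are correlated.

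*MSC:* 62M05; 62C20; 62L05

*Keywords:* Stochastic volatility; Minimax rates; Adaptive sampling; Coupling; Time reversal

## 1. Introduction and main results

In a stochastic volatility model, the diffusion coefficient of the volatility must be inferred from the prices alone. For $n$ equidistant prices on a fixed interval, Gloter (2000) constructed estimators with rate $n^{-1/4}$, and Hoffmann (2002) gave the matching lower bound. The same rate arises for diffusions observed with noise (Gloter and Jacod, 2001) and for the integrated volatility of volatility (Vetter, 2015). Chong et al. (2024) carried the lower bound method over to rough volatility. Liu (2026) found the minimax rates over nonparametric classes with leverage and jumps. That $n^{-1/4}$ bound also covers sampling times in $[0,1]$ that are independent of the process and at least $c/n$ apart.

Long horizons have been studied by constructing estimators in time-homogeneous models; see Genon-Catalot et al. (1999, 2000), Gloter (2007) and Kanaya and Kristensen (2016). These works do not say how the minimax rate depends on the horizon when the drifts are unknown functions of time and state, as in Hoffmann's formulation. Nor do they say whether observations chosen in the light of earlier data can do better.

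We answer both questions in the multiplicative model, with matching upper and lower bounds. For general coefficients we extend the lower bound on a fixed interval to adaptive designs.

### 1.1. Statistical setting

Let $X_0=0$ and
$$dX_t=v_t\,dB_t+b(t,v_t)\,dt,\qquad dv_t=\sigma(\theta,v_t)\,dW_t+\rho(t,v_t)\,dt.\tag{1}$$
A *design* of size $n$ on $[0,T]$ produces the data
$$x_i=\int_{[0,T]}X_t\,\varpi_i(dt),\qquad i=1,\dots,n,$$
where the finite signed measure $\varpi_i$ depends measurably on $x_1,\dots,x_{i-1}$. Point values, local averages and Fourier coefficients are all allowed, and they need not be requested in chronological order. The *regular grid* with step $\Delta$ is the design $x_i=X_{i\Delta}$.

We work under one of two assumptions.

**Assumption A.** We have $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. The Brownian motions $B$ and $W$ are independent, and $v=e^Y$, where
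$$dX_t=e^{Y_t}\{dB_t+\mu_1(t,Y_t)\,dt\},\qquad dY_t=\sqrt\theta\,dW_t+\mu_2(t,Y_t)\,dt.$$
The number $Y_0$ and the Borel functions $\mu_1,\mu_2$ are unknown, with $|\mu_1|,|\mu_2|\le K$ for a given $K>0$.

This is (1) with $\sigma(\theta,x)=\theta^{1/2}x$. The drifts are bounded relative to the volatility, a scale-invariant condition suited to long horizons. No ergodicity is assumed.

**Assumption B.** We have $b=\rho=0$, $v_0\ne0$ and $\langle B,W\rangle_t=rt$ with $|r|<1$. The set $\Theta\subset\mathbb R^k$ contains a nondegenerate segment $\Theta_0$ with an endpoint $\theta_0$ such that $\sigma(\theta_0,v_0)\neq0$. Eq. (1) has a solution and, for $\theta,\theta'\in\Theta_0$ and $x,x'$ near $v_0$,
$$|\sigma(\theta,x)-\sigma(\theta',x')|\le L\,(|\theta-\theta'|+|x-x'|^{1/2}).$$

#### 1.1.1. Main results

Under Assumption A, the minimax error of a design is
$$\inf_F\ \sup_{\theta,Y_0,\mu_1,\mu_2}\big(E\,|F(x_1,\dots,x_n)-\theta|^2\big)^{1/2}.$$
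Write $\mathbf R(n,\Delta)$ for its value on the regular grid, and $\mathbf R^*(n,T)$ for its infimum over all designs of size $n$ on $[0,T]$. The constants in $\asymp$ depend only on $\theta_\pm$, $K$ and the exponent $a$ below.

**Theorem 1.** *Let Assumption A hold and fix $a>0$. For large $n$, uniformly in $n^{-2}\le\Delta\le n^{-a}$,*
$$\mathbf R(n,\Delta)\asymp(n^2\Delta)^{-1/4}+(\Delta/n)^{1/5}+\Delta .$$

**Theorem 2.** *Let Assumption A hold and fix $a>0$. For large $n$, uniformly in $n^{-1}\le T\le n^{a}$,*
$$\mathbf R^*(n,T)\asymp(nT)^{-1/4}+n^{-1/3}.$$
*The regular grid on $[0,T\wedge n^{1/3}]$ attains this rate.*

**Theorem 3.** *Let Assumption B hold and fix $T>0$. There is $c>0$ such that, for every $n$, every design of size $n$ on $[0,T]$ and every estimator $F$,*
$$\sup_{\theta\in\Theta}P_\theta\{|F-\theta|\ge cn^{-1/4}\}\ge c.$$

The three terms of Theorem 1 dominate, in order, for $\Delta\le n^{-2/3}$, for $n^{-2/3}\le\Delta\le n^{-1/4}$ and for $\Delta\ge n^{-1/4}$. Hoffmann's rate is the point $\Delta=1/n$. The last two regimes and the barrier $n^{-1/3}$ are proved with time-dependent drifts, so they do not conflict with the rate $n^{-1/2}$ of parametric ergodic models. We do not determine the long-horizon rates for a general $\sigma$.

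Theorem 3 gives a lower bound for quadratic risk over any class of drifts containing zero. Compared with Hoffmann's theorem, it allows adaptive designs, leverage and Hölder coefficients. Its hypothesis is stronger in one respect: Lipschitz dependence on $\theta$ is required near $v_0$, and not only at $v_0$. The two requirements agree for the examples in that paper. We cannot use the reduction to a frozen coefficient in its Section 3.2(d). That step bounds $E[\sigma(\theta,v_s)-\sigma(\theta,v_0)]^4$ by a multiple of $s^2$, whereas in the dilated model the order is in general $(s/\varepsilon_n)^2$.

#### 1.1.2. Interpretation in mathematical finance

Under Assumption A the volatility has the log-normal diffusion coefficient of Hull and White (1987). The function $\mu_1$ is a Sharpe ratio, and $\mu_2$ may contain bounded mean reversion and seasonal effects.

Suppose the step $\Delta$ is given and the length $T=n\Delta$ of the record grows. The error decreases like $\Delta^{1/4}T^{-1/2}$ until $T=\Delta^{-1/2}$, then like $\Delta^{2/5}T^{-1/5}$ until $T=\Delta^{-3}$. It stays of order $\Delta$ for all longer polynomial horizons.

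Assumption B includes the diffusion coefficient of Heston (1993), with leverage.

### 1.2. Sketch of the proofs

*Step 1: a uniform coupling.* Following Hoffmann, we condition on the volatility and offset a change of $\theta$ by an absolutely continuous change of $W$. We use a feedback drift that keeps the two volatilities uniformly close, so that no design can separate them. It is related to the bounded mean-reverting shift of Liu (2026). This gives $(nT)^{-1/4}$.

*Step 2: drifts that imitate variance.* A random drift, constant on windows of length $\ell$, imitates a change of order $\ell$ in $\theta$ at the window endpoints. Wang et al. (2008) use such moment matching for variance estimation in regression. The main difficulty here is that an adaptive design may search for the most informative windows. We choose, as a function of the data, between the centred and non-centred parametrizations familiar from Monte Carlo methods (Papaspiliopoulos et al., 2007). The resulting selection bias is bounded by a mutual information, as in Russo and Zou (2016), and this information is then bounded in terms of itself. This gives $n^{-1/3}$.

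*Step 3: coarse grids.* On a regular grid, the symmetry of the Brownian bridge gives an extra cancellation and the bound $(\Delta/n)^{1/5}$. Matching small-time expansions of transition densities to high order gives $\Delta$.

*Step 4: the upper bound.* We use a quadratic form in block averages of log-absolute returns. For blocks of length $\ell$, the direct bound on the drift bias is $\sqrt\ell$. Time reversal improves it to $\ell$.

## 2. The fundamental case $\sigma(\theta,x)=\theta^{1/2}x$

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $H(P|Q)$ for relative entropy and $\mathbf W$ for Wiener measure. Constants $c,C$ never depend on $n$ or on the design. In this section they do not depend on $T$ or $\Delta$ either. For the lower bounds we take $Y_0=0$ and $\theta_0=\theta_-$.

### 2.1. Preliminaries: Gaussian likelihoods for adaptive designs

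We use the standard inequalities
$$Q(\mathcal A)\ge\exp\Big(-\frac{H(P|Q)+\log2}{P(\mathcal A)}\Big),\tag{2}$$
$$E_P\,g\le H(P|Q)+\log E_Q\,e^g.\tag{3}$$
Let $P^{(0)},P^{(1)}$ be the laws of the data when $\theta=\theta_0,\theta_1$ and the drifts are drawn from some priors. The minimax error is at least $c|\theta_1-\theta_0|$ if their total variation distance is at most $1/2$. By (2), the same holds if $H(P^{(0)}|P')$ and $H(P'|P^{(1)})$ are bounded for some $P'$.

Put $f_i(t)=\varpi_i((t,T])$ and $f=(f_1,\dots,f_n)^\top$. Note that $f$ depends on $x$. For a continuous path $M$ with $M_0=0$, define $M(f)=\int f\,dM$ by integration by parts, so that $x=X(f)$. We may assume that the $f_i$ are linearly independent in $L^2[0,T]$: a redundant measurement is known in advance and can be replaced by a new one.

For a deterministic continuous function $y$, let $P_y$ be the law of $x$ when $X=\int e^y dB$. Set $\Sigma_y=\int_0^T ff^\top e^{2y}dt$ and
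$$\Lambda(y)=\tfrac12\log\det(2\pi\Sigma_y)+\tfrac12x^\top\Sigma_y^{-1}x,\qquad \nu_y(dt)=e^{2y}\{f^\top\Sigma_y^{-1}f+(f^\top\Sigma_y^{-1}x)^2\}\,dt.$$
The measure $\nu_y$ has mass $N_y=n+x^\top\Sigma_y^{-1}x$. The following lemma is proved in the appendix.

**Lemma 1.** *For every design and all continuous $y,h$:*

(i) *$P_y$ has density $e^{-\Lambda(y)}$, and $x^\top\Sigma_y^{-1}x$ is $\chi^2_n$ under $P_y$;*

(ii) *$\Lambda(y+h)+\Lambda(y-h)-2\Lambda(y)\le\int(\cosh2h-1)\,d\nu_y$;*

(iii) *$N_{y+h}\le e^{2\|h\|}N_y$ and $\int|d\nu_{y+h}-d\nu_y|\le C\|h\|e^{C\|h\|}N_y$;*

(iv) *$H(P_y|P_{y+h})\le2n(\cosh2\|h\|-1)$.*

*The same holds for the law $P_{M,y}$ obtained by adding a deterministic path $M$ to $X$, with $x-M(f)$ in place of $x$ in the quadratic forms.*

### 2.2. A coupling of the two volatilities

**Lemma 2.** *Let $\sigma_0,\sigma_1\ge\sigma_->0$ be bounded and $\frac12$-Hölder on $\mathbb R$. Suppose that $|\sigma_1(z')-\sigma_0(z)|\le\kappa$ whenever $|z'-z|\le2\varepsilon$. Let $V_i(W)$ be the strong solution of $dz=\sigma_i(z)\,dW$, with a common starting point for $i=0,1$. On some filtered space there are a Brownian motion $W$ and an adapted process $u$ such that $W'=W+\int u\,dt$ satisfies, on $[0,T]$,*
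$$\|V_1(W')-V_0(W)\|\le2\varepsilon\ \text{ a.s.},\qquad 2H(\mathrm{Law}(W')|\mathbf W)\le E\int_0^Tu^2dt\le\frac{\kappa^4T}{\sigma_-^2\varepsilon^2}.$$

**Proof.** Strong existence and pathwise uniqueness follow from Yamada and Watanabe (1971). Consider the system
$$dz=\sigma_0(z)\,dW,\qquad dz'=\sigma_1(z')\,dW-\kappa^2\varepsilon^{-1}\tan D\,dt,\qquad D=(z'-z)/\varepsilon,$$
with $D_0=0$. Its coefficients are continuous on the strip $|D|<\pi/2$, so it has a weak solution up to the exit time. Let $\tau_j$ be the time at which $|D|$ reaches $\pi/2-1/j$. Itô's formula gives
$$0\le-E\log\cos D_{T\wedge\tau_j}\le\frac{\kappa^2}{2\varepsilon^2}\,E\int_0^{T\wedge\tau_j}(1-\tan^2D)\,dt.$$
Hence $P(\tau_j\le T)\to0$, the strip is never left, and $E\int_0^T\tan^2D\,dt\le T$.

Take $u=-\kappa^2\tan D/(\varepsilon\sigma_1(z'))$, so that $dz'=\sigma_1(z')\,dW'$. Apply Girsanov's theorem to $u1_{[0,\tau_j]}$ and let $j\to\infty$. Pathwise uniqueness gives $z'=V_1(W')$, and lower semicontinuity of $H$ gives the entropy bound. □

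**Proposition 1.** *If $nT\ge1$, then $\mathbf R^*(n,T)\ge c(nT)^{-1/4}$.*

**Proof.** Take zero drifts. Apply Lemma 2 with $\sigma_i=\sqrt{\theta_i}$, $\kappa=\sigma_1-\sigma_0=c(nT)^{-1/4}$ and $\varepsilon=n^{-1/2}$. Consider the mixtures $EP_{\sigma_0W}$, $EP_{\sigma_1W'}$ and $EP_{\sigma_1W}$. The entropy of the first relative to the second is bounded by Lemma 1(iv) and convexity. That of the second relative to the third is at most $C\kappa^4nT\le C$. □

### 2.3. Random drifts: a key inequality

Divide $[0,m\ell]$ into $m$ windows of length $\ell\le1$. Fix an integer $q$. Let $\xi_1,\dots,\xi_m$ be bounded i.i.d. variables with the same first $q$ moments as a standard normal variable $\zeta$; Gauss–Hermite quadrature provides such a law. For a small constant $\alpha>0$, take $\mu_1=0$ and
$$\mathcal H_0:\ \theta=\theta_0,\ \ \mu_2=\alpha\xi_j\text{ on window }j;\qquad\mathcal H_1:\ \theta=\theta_1=\theta_0+\alpha^2\ell,\ \ \mu_2=0.$$
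Under $\mathcal H_i$ we have $Y=\bar Y+\sqrt{\theta_i}\,\beta$. Here $\bar Y$ interpolates $Y$ linearly between the window endpoints. The process $\beta$ consists of independent standard Brownian bridges on the windows and is independent of $\bar Y$.

The increments of $\bar Y$ are i.i.d. After division by $\sqrt{\theta_0\ell}$, they have the density $p_0$ of $\zeta+\epsilon\xi_1$ or the density $p_1$ of $N(0,1+\epsilon^2)$, where $\epsilon^2=\alpha^2\ell/\theta_0\le1/4$. Let $\phi$ be the standard normal density. Since $p_1\ge\phi/2$, the Hermite expansion gives, as in Wu and Yang (2020),
$$\int\frac{(p_0-p_1)^2}{p_1}\le2\sum_{k>q}\frac{\epsilon^{2k}(E\xi_1^k-E\zeta^k)^2}{k!}\le C(\alpha^2\ell)^{q+1}.\tag{4}$$
It remains to bound what a design can learn about the scale of the bridges.

**Lemma 3.** *Assume $\ell\log^3(2m)\le1$. Fix a continuous function $\bar y$ and a design of size $n$ on $[0,m\ell]$, and put $Q_s=EP_{\bar y+s\beta}$. For $s=\sqrt{\theta_0}$ and $0\le\tau\le1/2$,*
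$$H(Q_s|Q_{(1+\tau)s})\le C\tau^2n\ell,$$
*where $C$ depends only on $s$.*

**Proof.** Let $Z=s\beta$, and let $x$ have law $P_{\bar y+Z}$ given $Z$. Abbreviate $\Lambda(\bar y+y)$ to $\Lambda[y]$. Put $\nu=\nu_{\bar y}$ and $N=N_{\bar y}$, which are functions of $x$ alone.

(a) *Second differences.* We have $\cosh2th-1\le t^2(\cosh 2h-1)$ for $|t|\le1$. So Lemma 1(ii) and (iii) give, whenever $\|y\|,\|h\|\le2\omega$,
$$\Lambda[y+th]+\Lambda[y-th]-2\Lambda[y]\le t^2\Big(2\int h^2d\nu+\mathcal E(\omega)\Big),\qquad\mathcal E(\omega)=C\omega^3e^{C\omega}N.\tag{5}$$
Let $Z'$ be a copy of $Z$ independent of $(x,Z)$, and put $\eta=\|Z\|$, $\eta'=\|Z'\|$. We have $P(\eta>u)\le2m\exp(-2u^2/(s^2\ell))$. By Lemma 1(i) and (iii), $E(N|Z)\le2ne^{2\eta}$. Therefore
$$EN\le Cn,\qquad E\,\mathcal E(\eta+\eta')\le Cn(\ell\log2m)^{3/2}\le Cn\ell.\tag{6}$$

(b) *A partition chosen from the data.* Starting from the windows, bisect an interval $J$ whenever $8s^2|J|\nu(J)>1$, and repeat. At most $8s^2N\ell2^{-i}$ intervals of length $\ell2^{-i}$ are bisected. The procedure thus ends with a partition $\pi=\pi(x)$, after $d\le16s^2\ell N$ bisections.

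Let $Z^\pi$ be the linear interpolation of $Z$ on $\pi$, and set
$$R=Z-Z^\pi,\qquad G=s^{-2}\int(\dot Z^\pi)^2dt,\qquad\Gamma=\int R^2d\nu.$$
Let $I$ be the mutual information of $x$ and $Z$. It is finite, because $I\le EH(P_{\bar y+Z}|P_{\bar y})$ and Lemma 1(iv) applies.

Under the product of the marginal laws of $x$ and $Z$, and given $x$, the variable $G$ is $\chi^2_d$. Also, $R$ consists of independent bridges on the cells of $\pi$. Thus $\Gamma$ is a Gaussian quadratic form. Its eigenvalues are at most $\max_{J\in\pi} s^2|J|\nu(J)/4\le1/32$, and their sum is at most $s^2\ell N/4$. It follows that $\exp(G/4-d/2)$ and $\exp(8\Gamma-4s^2\ell N)$ have mean at most one under the product law. Under the joint law, (3) and (6) now give
$$EG\le4I+Cn\ell,\qquad E\Gamma\le\tfrac18I+Cn\ell.\tag{7}$$

(c) *An enlarged experiment.* In the model with scale $\lambda s$, $\lambda>0$, consider the triple $(x,Z^{\pi(x)},R/\lambda)$. There are countably many possible partitions. On $\{\pi(x)=\pi\}$, the triple has law
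$$e^{-\Lambda[z+\lambda g]}\,dx\ \gamma_{\pi,\lambda}(dz)\ \gamma'_\pi(dg).$$
Here $\gamma'_\pi$ does not depend on $\lambda$. The law $\gamma_{\pi,\lambda}$ is $d$-dimensional Gaussian, with density proportional to $\lambda^{-d}\exp(-\int\dot z^2/(2\lambda^2s^2))$. The log-likelihood ratio of scale $s$ against scale $\lambda s$ is therefore
$$\mathcal L_\lambda=d\log\lambda+\tfrac12(\lambda^{-2}-1)G+\Lambda[Z+(\lambda-1)R]-\Lambda[Z].$$
The first marginal of the triple is $Q_{\lambda s}$, so
$$0\le H(Q_s|Q_{\lambda s})\le E\mathcal L_\lambda.\tag{8}$$
Adding the cases $\lambda=1\pm\tau$ and using (5)–(7), we obtain
$$H(Q_s|Q_{(1+\tau)s})\le C\tau^2(EG+E\Gamma+n\ell)\le C\tau^2(I+n\ell).\tag{9}$$

(d) *The mutual information.* Let $E'$ denote integration over $Z'$, and let $p(x)=E'e^{-\Lambda[Z']}$ be the density of $Q_s$. Shift $Z'$ by $Z^\pi$ using the Cameron–Martin formula, and apply Jensen's inequality. The symmetry of $Z'$ and (5) then give
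$$-\log p(x)\le E'\Lambda[Z^\pi+Z']+\tfrac12G\le\Lambda[Z-R]+\tfrac12G+\tfrac14s^2\ell N+E'\mathcal E(\eta+\eta').$$
Add $\mathcal L_2-\Lambda[Z]$ to both sides and use (5) again:
$$-\Lambda[Z]-\log p(x)+\mathcal L_2\le\tfrac18G+2\Gamma+C\ell N+2E'\mathcal E(\eta+\eta').$$
The left side has mean $I+E\mathcal L_2$, which is at least $I$ by (8). By (6) and (7), we get $I\le\frac34I+Cn\ell$. Hence $I\le Cn\ell$, and (9) concludes the proof. □

**Proposition 2.** *If $T\le n^a$ and $n$ is large, then $\mathbf R^*(n,T)\ge cn^{-1/3}$.*

**Proof.** Take $\ell=n^{-1/3}$, $m=\lceil T/\ell\rceil$ and $q\ge3a$. Apply the chain rule, (4), and Lemma 3 with $\tau=\sqrt{\theta_1/\theta_0}-1\le C\ell$. The entropy of the law of $(\bar Y,x)$ under $\mathcal H_0$ relative to its law under $\mathcal H_1$ is at most $Cm\ell^{q+1}+Cn\ell^3\le C$. Finally, $\theta_1-\theta_0=\alpha^2n^{-1/3}$. □

### 2.4. Two further lower bounds for the regular grid

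Write $\Delta_iX=X_{i\Delta}-X_{(i-1)\Delta}$, and similarly for $Y$.

**Proposition 3.** *If $n^{-2/3}\le\Delta\le n^{-1/4}$ and $n$ is large, then $\mathbf R(n,\Delta)\ge c(\Delta/n)^{1/5}$.*

**Proof.** Use $\mathcal H_0$ and $\mathcal H_1$ with $q=3$ and
$$k=\lceil(n\Delta^4)^{-1/5}\rceil,\qquad\ell=k\Delta\asymp(\Delta/n)^{1/5},\qquad m=\lceil n/k\rceil.$$
For window $j$, form the vector made of the increment of $\bar Y$ and the $k$ variables $e^{-Y_{(j-1)\ell}}\Delta_iX$. These vectors are i.i.d. and determine the data. It suffices to study the first window.

Fix $\bar Y=\bar y$ and the bridge $\beta$ on that window. Let $L_u$ be the joint density of $k$ independent $N(0,e^{2g_i(u)})$ variables, where
$$g_i(u)=\tfrac12\log\int_{(i-1)\Delta}^{i\Delta}e^{2(\bar y+u\beta)}dt,\qquad|g_i'|\le\|\beta\|,\qquad|g_i''|\le2\|\beta\|^2.$$
Since $\beta$ is symmetric, the density of the increments given $\bar Y$ is the mean over $\beta$ of $\bar L_s=(L_s+L_{-s})/2$, with $s=\sqrt\theta$. Put $\omega=k\|\beta\|^2$. We claim that, for $s^2\in\Theta$,
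$$\int(\partial_s\bar L_s)^2/\bar L_s\le C\omega^2.\tag{10}$$
By convexity, the left side is at most $2\omega$. So we may assume that $\omega$ is below a small constant.

Denoting the standardized increments by $\zeta_i$, we have
$$\frac{L_u''}{L_u}=\Big(\sum_ig_i'(\zeta_i^2-1)\Big)^2+\sum_i\{g_i''(\zeta_i^2-1)-2g_i'^2\zeta_i^2\}.$$
Its $L^4$ norm under $L_u$ is at most $C\omega$. For $|u|\le s$ and $t_i=g_i(u)-g_i(s)$,
$$\int L_u^3/L_s^2=\prod_ie^{-2t_i}(3-2e^{2t_i})^{-1/2}\le\exp\Big(C\sum_it_i^2\Big)\le C.$$
By Cauchy–Schwarz, $\int(L_u'')^2/L_s\le C\omega^2$. Now (10) follows from $\partial_s\bar L_s=\frac12\int_{-s}^sL_u''\,du$ and $\bar L_s\ge L_s/2$.

We have $E\omega^2\le Ck^2\ell^2$ and $\sqrt{\theta_1}-\sqrt{\theta_0}\le C\alpha^2\ell$. By (10), convexity and (4), the squared Hellinger distance for one window is at most $C\alpha^4k^2\ell^4+C\alpha^8\ell^4$. For all the windows it is at most $C\alpha^4n\ell^5/\Delta\le C\alpha^4$. It remains to choose $\alpha$ small. □

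**Proposition 4.** *If $\Delta\le n^{-a}$ and $n$ is large, then $\mathbf R(n,\Delta)\ge c\Delta$.*

**Proof.** On each sampling interval, let $(\mu_1,\mu_2)$ be a constant $\xi\in[-K,K]^2$, drawn independently from a common prior. The vectors $(e^{-Y_{(i-1)\Delta}}\Delta_iX,\Delta_iY)$ are i.i.d. and determine the data. Given $\xi$, their density $p_\Delta^{\theta,\xi}$ is the transition density from $0$ of the elliptic operator
$$\mathcal G=\tfrac12e^{2y}\partial_x^2+\tfrac\theta2\partial_y^2+\xi_1e^y\partial_x+\xi_2\partial_y,\qquad z=(x,y)\in\mathbb R^2.$$

(a) Let $d_\theta(z)$ be the distance from $0$ to $z$ in the metric $e^{-2y}dx^2+dy^2/\theta$. Near $0$, the function $d_\theta^2$ is smooth in $(z,\theta)$ and comparable to $|z|^2$. Fix an integer $M$ with $a(M+1)>2$.

We use the classical heat parametrix (Berline et al., 1992, Section 2.5; see also Molchanov, 1975). It provides a smooth cut-off $\psi$, equal to one near $0$, and functions $u_i(z;\theta,\xi)$ such that
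$$k_t^{\theta,\xi}=\psi\,t^{-1}e^{-d_\theta^2/2t}\,U_t^{\theta,\xi},\qquad U_t^{\theta,\xi}=\sum_{i=0}^Mt^iu_i(\cdot\,;\theta,\xi),$$
tends to $\delta_0$ as $t\to0$ and satisfies $\int|(\partial_t-\mathcal G^*)k_t|\,dz\le Ct^M$. The $u_i$ solve transport equations along the geodesics from $0$. They are therefore jointly smooth, and $C$ is uniform in $(\theta,\xi)$. The first transport equation gives
$$u_0(z;\theta,\xi)=u_0(z;\theta,0)\,e^{\xi\cdot\Phi_\theta(z)},\qquad u_0>0,$$
where $\Phi_\theta(z)$ is the integral of $(e^{-y}dx,\ dy/\theta)$ along the geodesic from $0$ to $z$. In particular, $\Phi_\theta$ is a local diffeomorphism at $0$. Duhamel's formula and the $L^1$ contraction property give
$$\int|p_\Delta^{\theta,\xi}-k_\Delta^{\theta,\xi}|\,dz\le C\Delta^{M+1}.\tag{11}$$

(b) Let $\Pi$ be the uniform law on $[-K,K]^2$, let $\theta_1=\theta_0+\alpha\Delta$, and set
$$\Psi=\int\Big\{e^{(d_{\theta_0}^2-d_{\theta_1}^2)/2\Delta}\,U_\Delta^{\theta_1,\xi}-U_\Delta^{\theta_0,\xi}\Big\}\,\Pi(d\xi).$$
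On the support of $\psi$, the function $\Psi$ and its derivatives up to order $M+1$ are bounded by $C\alpha$.

Consider the linear map sending a polynomial $g(\xi)$ of degree at most $M$ to the Taylor polynomial of order $M$, at $z=0$, of $\int U_\Delta^{\theta_0,\xi}g(\xi)\,\Pi(d\xi)$. For $\Delta=0$ it is injective. Indeed, by the formula for $u_0$, an element of its kernel is orthogonal in $L^2(\Pi)$ to all polynomials of degree at most $M$. The two spaces have the same dimension, so the map has a uniformly bounded inverse for small $\Delta$.

Hence there is a polynomial $g$, with $|g|\le C\alpha$ on $[-K,K]^2$, such that on the support of $\psi$,
$$\Big|\int U_\Delta^{\theta_0,\xi}g\,d\Pi-\Psi\Big|\le C|z|^{M+1}.$$
Fix $\alpha$ so small that $|g|\le1/2$. By (11),
$$\int\Big|\int p_\Delta^{\theta_0,\xi}(1+g)\,d\Pi-\int p_\Delta^{\theta_1,\xi}\,d\Pi\Big|\,dz\le C\Delta^{M+1}+\frac C\Delta\int e^{-c|z|^2/\Delta}|z|^{M+1}dz\le C\Delta^{(M+1)/2}.$$
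In particular, the positive measure $(1+g)\Pi$ has mass $1+O(\Delta^{(M+1)/2})$. Normalize it and use it as the prior under $\theta_0$. Use $\Pi$ under $\theta_1$. The total variation distance between the laws of the data is at most $Cn\Delta^{(M+1)/2}$, which tends to zero. □

### 2.5. An estimator attaining the bounds

Let $\Delta\le1$. Choose an integer $k\ge1$ such that $\ell=k\Delta\le2$ and $m=\lfloor n/k\rfloor\ge4$. Put $S=m\ell$ and define
$$z_j=\frac1k\sum_{i=(j-1)k+1}^{jk}\log|\Delta_iX|,\qquad\mathcal B(z,z')=\sum_{j=1}^{m-3}(z_{j+3}-z_j)(z'_{j+2}-z'_{j+1}),\qquad\hat\theta=\frac{\mathcal B(z,z)}{(m-3)\ell}.$$
The form $\mathcal B$ has no diagonal terms, so no correction for the noise variance is needed. The drifts are handled by the next lemma, proved in the appendix.

**Lemma 4.** *Let $[s_j,t_j]\subset[0,S]$ be successive translates by $\ell$ of an interval whose length lies in $[0,\ell]$. Let $F_j$ be a function of $Y$ restricted to $[s_j,t_j]$, with $E(F_j^2|Y_{s_j})\le1$. Let $w_j$ be deterministic and piecewise linear, bounded by one, and zero outside $[s_j-4\ell,s_j]\cup[t_j,t_j+4\ell]$. Then*
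$$\Big\|\sum_jF_j\int_0^Sw_j\,dY\Big\|_2\le C(S+\sqrt S).$$

**Proposition 5.** *Uniformly under Assumption A,*
$$\|\hat\theta-\theta\|_2\le C\Big\{\sqrt{\frac kn}\Big(1+\frac1{k^2\Delta}\Big)+k\Delta\Big\}.$$

**Proof.** Given $Y$, we have $\Delta_iX=\sqrt{A_i}(\zeta_i+b_i)$. Here $A_i=\int_{(i-1)\Delta}^{i\Delta}e^{2Y}dt$, the $\zeta_i$ are independent standard normal, and $|b_i|\le K\sqrt\Delta$.

The function $b\mapsto E\log|\zeta+b|$ is smooth and even. Moreover, by Hoeffding's lemma, $\frac12\log(A_i/\Delta)$ differs from the average of $Y$ on the $i$th interval by at most the squared oscillation of $Y$ there. Consequently
$$z_j=\text{constant}+y_j+\delta_j+e_j,\qquad y_j=\frac1\ell\int_{(j-1)\ell}^{j\ell}Y_t\,dt.$$
The term $\delta_j$ is a function of $Y$ on $[(j-1)\ell,j\ell]$, with $E(\delta_j^4|Y_{(j-1)\ell})\le C\Delta^4$. Given $Y$, the $e_j$ are independent and centred, with variances at most $C/k$. The constant does not affect $\mathcal B$.

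(a) *Terms containing $e$.* Increments of $y+\delta$ have $L^2$ norm at most $C\sqrt\ell$. Conditional orthogonality gives
$$\|\mathcal B(e,e)\|_2\le C\sqrt m/k,\qquad\|\mathcal B(e,y+\delta)+\mathcal B(y+\delta,e)\|_2\le C\sqrt{m\ell/k}.$$

(b) *Other terms containing $\delta$.* First, $\|\mathcal B(\delta,\delta)\|_2\le Cm\Delta^2$. Next, for $4\le j\le m-3$, the coefficient of $\delta_j$ in $\mathcal B(\delta,y)+\mathcal B(y,\delta)$ is
$$2(y_{j-1}-y_{j-2})-2(y_{j+2}-y_{j+1}).$$
It involves no increment of $Y$ inside block $j$. Lemma 4 therefore bounds the $L^2$ norm of the sum of these terms by $C\Delta(S+\sqrt S)$. The remaining terms, at most six, have norm $O(\Delta\sqrt\ell)$.

(c) *The main term.* Write $y_{j+2}-y_{j+1}=\int w_j\,dY$, where $w_j$ is the tent function of height one on $[j\ell,(j+2)\ell]$. Then $y_{j+3}-y_j=\int u_j\,dY$ with $u_j=w_{j-1}+w_j+w_{j+1}$, and $\int u_jw_j\,dt=\ell$. With $\mu_t=\mu_2(t,Y_t)$,
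$$\int u_jdY\!\int w_jdY=\theta\!\int u_jdW\!\int w_jdW+\int u_j\mu\,dt\!\int w_jdY+\int w_j\mu\,dt\!\int u_jdY-\int u_j\mu\,dt\!\int w_j\mu\,dt.$$
The first terms are 3-dependent in $j$, with mean $\theta\ell$ and variance $O(\ell^2)$. The last terms are $O(\ell^2)$.

In the two middle terms, substitute $t=(j-1)\ell+t'$ in the Lebesgue integral. For each $t'\in[0,4\ell]$, apply Lemma 4 with $s_j=t_j=(j-1)\ell+t'$, and then integrate over $t'$. This yields
$$\|\mathcal B(y,y)-(m-3)\ell\theta\|_2\le C\{\ell\sqrt m+m\ell^2+\ell(S+\sqrt S)\}.$$

Add the bounds and divide by $(m-3)\ell\asymp S$. The result is at most $C\{m^{-1/2}(1+(k\ell)^{-1})+\ell\}$, as claimed. □

### 2.6. Proof of Theorems 1 and 2

Propositions 1, 3 and 4 give the lower bound of Theorem 1. Indeed, outside the range of Proposition 3, the middle term is dominated by one of the other two.

For the upper bound, take
$$k=\big\lceil\min\{\Delta^{-1/2},(n\Delta^4)^{-1/5}\}\big\rceil,$$
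so that $k\Delta\le2$. If $n<4k$, then $n^2\Delta<64$ and a constant estimator suffices. Otherwise Proposition 5 applies, and
$$\sqrt{k/n}\le C(n^2\Delta)^{-1/4},\qquad\frac1{\sqrt n\,k^{3/2}\Delta}\le(n^2\Delta)^{-1/4}\vee(\Delta/n)^{1/5},\qquad k\Delta\le\Delta+(\Delta/n)^{1/5}.$$
This proves Theorem 1.

Propositions 1 and 2 give the lower bound of Theorem 2. Its upper bound is Theorem 1 with $\Delta=(T\wedge n^{1/3})/n$, for which the first term dominates. □

## 3. The general case

We now work under Assumption B. Constants may depend on $T$ and on the quantities in that assumption.

### 3.1. Preliminaries

By changing the signs of $v$, $B$ and $W$ as needed, we may assume that $v_0>0$ and $\sigma(\theta_0,v_0)>0$. Shrink $\Theta_0$ and choose $U=[v_0-2\delta,v_0+2\delta]\subset(0,\infty)$ so that, on $\Theta_0\times U$, the function $\sigma$ is bounded away from zero and satisfies the Hölder condition.

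Let $\chi$ be the projection onto $U$. The *truncated model* is
$$dv=\sigma(\theta,\chi(v))\,dW,\qquad dX=\chi(v)\,dB.$$
It coincides with (1) until $v$ reaches the boundary of $U$.

Choose $\theta_1\in\Theta_0$ with $|\theta_1-\theta_0|=c_0n^{-1/4}$, where $c_0$ is the length of $\Theta_0$. Apply Lemma 2 with $\sigma_i=\sigma(\theta_i,\chi(\cdot))$, $\varepsilon=\delta n^{-1/2}/4$ and $\kappa=Cn^{-1/4}$. Then $E\int u^2dt\le C$. Set
$$w=\chi(V_0(W)),\qquad M=r\int w\,dW,\qquad y=\log\big(\sqrt{1-r^2}\,w\big),$$
and define $w',M',y'$ in the same way from $V_1(W')$ and $W'$.

Given $W$, the data of the truncated model with parameter $\theta_0$ have law $P_{M,y}$. The mean $M$ is not absolutely continuous, so we need one more estimate. For a path $J$, write
$$|J|_f^2=J(f)^\top\Big(\int ff^\top dt\Big)^{-1}J(f).$$

**Lemma 5.** *Let $x$ have conditional law $P_{M,y}$ given the variables of the coupling. If $J=\int h\,dW$ with $h$ progressively measurable and $|h|\le1$, then $E|J|_{f(x)}^2\le Cn$.*

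**Proof.** First let $f$ be deterministic. We may take it orthonormal. For $g\in\mathbb R^n$, the exponential martingale gives $Ee^{g\cdot J(f)}\le e^{|g|^2/2}$. Integrating over $g\sim N(0,\frac12\mathrm{Id})$, we get
$$E\exp(|J|_f^2/4)\le2^{n/2}.\tag{12}$$
Let $w_+=\max U$, and let $Q$ be the law of the data when $X=\sqrt8\,w_+B$. Since $c\le e^y\le w_+$, Lemma 1(i) gives
$$\frac{dP_{M,y}}{dQ}\le C^n\exp\big(|M|_f^2/(8w_+^2)\big).$$
Under the product of $Q$ and the law of the coupling, the square of this ratio has mean at most $C^{2n}2^{n/2}$, by (12). By Jensen's inequality, the true joint law has entropy at most $Cn$ relative to this product. Apply (3) with $g=|J|_f^2/4$ and use (12) again. □

### 3.2. Proof of Theorem 3

(a) Put
$$J=M'-M=r\int(w'-w)\,dW+r\int w'u\,dt.$$
By Lemma 1(i), the sum $H(P_{M,y}|P_{M+J,y})+H(P_{M,y}|P_{M-J,y})$ is the mean of $J(f)^\top\Sigma_y^{-1}J(f)$ under $P_{M,y}$. This quadratic form is at most $C|J|_f^2$. Apply Lemma 5 to the martingale part of $J$, using $\|w'-w\|\le2\varepsilon$, and Bessel's inequality to the other part. We obtain
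$$EH(P_{M,y}|P_{M',y})\le C\Big(n\varepsilon^2+E\int u^2dt\Big)\le C.$$
Since $\|y'-y\|\le C\varepsilon$, Lemma 1(iv) also gives $EH(P_{M',y}|P_{M',y'})\le C$.

(b) Consider the events
$$\mathcal A=\{|F-\theta_0|<\tfrac12|\theta_1-\theta_0|\},\qquad\Omega_0=\{\|V_0(W)-v_0\|\le\delta\}.$$
The number $p=P(\Omega_0)$ does not depend on $n$. It is positive, because $V_0(W)$ is a time-changed Brownian motion with a bounded clock.

If $P_{\theta_0}(\mathcal A^c)\ge p/2$, the theorem holds. Otherwise $E[1_{\Omega_0}P_{M,y}(\mathcal A)]\ge p/2$. By (a) and two applications of (2), this implies $E[1_{\Omega_0}P_{M',y'}(\mathcal A)]\ge c$.

On $\Omega_0$, the path $V_1(W')$ stays in the interior of $U$. Since $H(\mathrm{Law}(W')|\mathbf W)\le C$, we may apply (2) a third time. It shows that, in the truncated model with parameter $\theta_1$, there is probability at least $c$ that $\mathcal A$ occurs while $v$ stays in the interior of $U$. On this event the truncation has no effect. Hence $P_{\theta_1}(\mathcal A)\ge c$, and on $\mathcal A$ we have $|F-\theta_1|\ge\frac12c_0n^{-1/4}$. □

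## Appendix A

### A.1. Proof of Lemma 1

Part (i) is a standard property of adaptive linear information under a Gaussian measure (Traub et al., 1988). By induction, the conditional law of $X$ given $x_1,\dots,x_{i-1}$ is the Gaussian conditional law computed with $f_1,\dots,f_{i-1}$ frozen. So $x_i$ has the same conditional density as in the frozen design. The product of these densities is $e^{-\Lambda(y)}$. The standardized innovations are independent $N(0,1)$ variables, and their squares sum to $x^\top\Sigma_y^{-1}x$.

For (ii), put $g=\Sigma_y^{-1/2}fe^y$, $\zeta=\Sigma_y^{-1/2}x$ and $S_\pm=\int gg^\top e^{\pm2h}dt$. The components of $g$ are orthonormal, and the second difference equals
$$\tfrac12\sum_\pm\{\log\det S_\pm+\zeta^\top(S_\pm^{-1}-\mathrm{Id})\zeta\}.$$
The Gram matrix of $(ge^h,ge^{-h})$ has diagonal blocks $S_+,S_-$ and off-diagonal blocks $\mathrm{Id}$. It is nonnegative, so $S_\pm^{-1}\le S_\mp$. Also, $\log\det S_\pm\le\operatorname{tr}(S_\pm-\mathrm{Id})$. The second difference is thus at most $\int(\cosh2h-1)\{|g|^2+(\zeta\cdot g)^2\}\,dt$, which is (ii).

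For (iii), the spectrum of $S_+$ lies in $[e^{-2\|h\|},e^{2\|h\|}]$. This gives the bound on $N_{y+h}$. Moreover,
$$\nu_{y+h}(dt)=e^{2h}g^\top(S_+^{-1}+S_+^{-1}\zeta\zeta^\top S_+^{-1})\,g\,dt.$$
The matrix in parentheses differs from $\mathrm{Id}+\zeta\zeta^\top$ by at most $C\|h\|e^{C\|h\|}N_y$ in trace norm. For a symmetric matrix $A$, the integral $\int|g^\top Ag|\,dt$ is at most the trace norm of $A$. Together with $|e^{2h}-1|\le2\|h\|e^{2\|h\|}$, this proves (iii).

Finally, integrate (ii) under $P_y$. The left side becomes $H(P_y|P_{y+h})+H(P_y|P_{y-h})$, and $N_y$ has mean $2n$. This proves (iv). A known mean $M$ can be subtracted from each observation as it arrives, which gives the last assertion. □

### A.2. Proof of Lemma 4

We split the sum into forward and backward martingales, in the spirit of Lyons and Zheng (1988). The backward drift is bounded by a discrete form of the entropy argument of Föllmer (1985).

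By the triangle inequality, we may restrict $j$ to one residue class modulo 5. We may also treat separately the parts of $w_j$ to the right of $t_j$ and to the left of $s_j$. There are at most $m+1$ terms.

(a) *The right part.* The variables $F_j\int w_j\,dW$ are orthogonal, with second moments $O(\ell)$. Each drift term has norm $O(\ell)$. The total is $O(\sqrt S+S)$.

(b) *The left part.* Terms with $s_j=0$ vanish. Let
$$\mathcal T_t=\sigma(Y_u:t\le u\le S),\qquad D_j=\int w_j\,dY,\qquad\bar D_j=E(D_j|\mathcal T_{s_j}).$$
By the Markov property, $\bar D_j$ is a function of $Y_{s_j}$, and $F_j$ is independent of $D_j$ given $Y_{s_j}$. The variables $F_j(D_j-\bar D_j)$ are backward martingale differences with second moments $O(\ell)$. Their sum has norm $O(\sqrt S)$. Since $\|F_j\bar D_j\|_2\le\|\bar D_j\|_2$, it remains to bound $\sum_j\|\bar D_j\|_2$.

Let $P$ be the law of $Y$, and let $P^0$ be its law when $\mu_2=0$. By Girsanov's theorem, $H(P|P^0)\le K^2S/(2\theta)$. Let $h_j$ be the relative entropy between the conditional laws, under $P$ and $P^0$, of the path on $[(s_j-4\ell)^+,s_j]$ given $\mathcal T_{s_j}$. These intervals are disjoint, so the chain rule in reverse time gives
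$$\sum_jEh_j\le K^2S/(2\theta).$$
Under $P^0$ and given $\mathcal T_{s_j}$, the variable $D_j$ is Gaussian, with variance at most $4\theta\ell$ and mean
$$\bar D_j^0=\frac{Y_{s_j}-Y_0}{s_j}\int_0^{s_j} w_j\,dt.$$
Applying (3) to multiples of $D_j$ gives $(\bar D_j-\bar D_j^0)^2\le8\theta\ell h_j$. By Cauchy–Schwarz,
$$\sum_j\|\bar D_j-\bar D_j^0\|_2\le C\sqrt{m\ell S}=CS.$$
Finally, $\|\bar D_j^0\|_2\le\min(4\ell,s_j)\big(\sqrt{\theta/s_j}+K\big)$, and these bounds sum to $O(\sqrt S+S)$. □
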